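# Sharp Limits of the Efficiency Guarantee for De-biased Composite Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao, Kolar and Liu showed that de-biased composite quantile regression with many levels keeps at least 70% of the efficiency of the de-biased Lasso when the sparsity $s$ is below $n^{1/3}$, up to logarithms. We determine where this guarantee ends when the first stage is penalized composite quantile regression. For the standard Gaussian design we obtain the exact local power when $s\lambda^2\to\kappa$, where $\lambda$ is the penalty level. At the universal level, $\kappa=\lim 2s(\log p)/n$. The worst case over noise laws and signals reduces to an energy problem for the Gaussian kernel. The Hodges–Lehmann bound 0.864 holds only at $\kappa=0$, and the 70% bound holds if and only if $\kappa\le0.8375\ldots$. From $\kappa=3/\pi$ on, the worst-case efficiency is zero, although the Lasso works up to $\kappa=1$. No tuning rule that yields a sparse fit moves the corresponding limit on variable selection. For other designs the loss is polynomial. We construct a bounded design with identity covariance on which the robust test has trivial local power until $n$ is of order $s^2\log p$, while the de-biased Lasso needs only order $s\log p$.

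## 1 Introduction

We study tests for one coefficient in the linear model

$$Y_i=\boldsymbol X_i^T\boldsymbol\beta^*+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with i.i.d. covariates in $\mathbb R^p$, i.i.d. noise independent of the covariates, and a sparse vector $\boldsymbol\beta^*$.

Zhao, Kolar and Liu (2014), henceforth ZKL, correct a first-stage estimator by one step along the subgradient of the composite quantile regression (CQR) loss. With penalized CQR or penalized least absolute deviation (LAD) as the first stage, their method needs no moments of the noise. They measure its efficiency by the asymptotic variance of the de-biased Lasso divided by that of their estimator. For $s=o(n^{1/3}/\log^{5/3}(p\vee n))$ this ratio equals its fixed-dimensional value. With many equally spaced levels it therefore exceeds 70% (Zou and Yuan, 2008). The sharp constant is $108/125=0.864$ (Hodges and Lehmann, 1956).

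The Lasso remains useful at much larger sparsity, so we ask how far this guarantee extends. We give three answers.

First, for the standard Gaussian design we locate its end exactly. Let $s\lambda^2\to\kappa$. The worst-case efficiency is $0.864-0.136\kappa+o(\kappa)$ near zero, and it equals

$$\frac{\kappa}{1-\kappa}\log\frac1{2\sqrt{\pi\kappa/3}-1}\qquad\text{for }0.8\le\kappa\le3/\pi. \tag{1.2}$$

In this range the least favorable noise is a two-point law, rather than the parabolic density of the classical theory. Every weighting of the quantile levels, other than normal scores, reaches efficiency zero before the Lasso breaks down.

Second, the usual repairs fail. When $\log s=o(\log p)$, the worst case is approached by signals for which the penalized fit is exactly zero, so truncation and refitting change nothing. Moreover, under any tuning rule a sparse fit contains at most $(3/\pi+o(1))\,n/(2\log(p/n))$ relevant variables. For LAD the constant is $2/\pi$. Both bounds follow from one inequality valid for every loss function.

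Third, outside the Gaussian design no weighting preserves the guarantee. Within the strongly bounded designs allowed by ZKL, the required sample size can rise from $s\log p$ to $s^2\log p$. The same example shows that the scaling condition in their first-stage theorem is necessary up to a constant.

**Other work on robust efficiency.** Later theory for sparse CQR and rank regression includes Gu and Zou (2020), Wang et al. (2020), Moon and Zhou (2022) and Cai et al. (2024). Feng et al. (2024) and Tu et al. (2026) study the choice of loss. These works compare efficiencies in regimes where the estimation error vanishes.

When the error does not vanish, it acts as extra Gaussian noise. This mechanism is due to El Karoui et al. (2013) and Donoho and Montanari (2016), and Bean et al. (2013) showed that it can reverse classical comparisons. For $s$, $n$ and $p$ proportional, Bradic (2016), Thrampoulidis et al. (2018) and Zhou et al. (2020) derive fixed-point equations for penalized robust estimators. The last paper treats composite quantile losses and is the closest to ours. Our equation (3.2) is an analogue for $s=o(n)$. For the Lasso, the threshold $n=2s\log p$ and the dual certificate argument are due to Wainwright (2009). To our knowledge, the worst-case curve (1.2), the selection bound and the quadratic gap have not appeared before.

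**Organization of this paper.** Section 2 defines the tests. Section 3 treats the Gaussian design, Section 4 other tunings and first stages, and Section 5 bounded designs. Section 6 proves the main results. Section 7 evaluates the formulas and Section 8 discusses their scope. The remaining proofs are in the appendix.

**Notations.** The design matrix $\mathbb X$ has columns $\boldsymbol x_j$, and $\mathbb X_S$ consists of the columns in $S$. For vectors in $\mathbb R^n$, put $\langle\boldsymbol u,\boldsymbol z\rangle_n=\boldsymbol u^T\boldsymbol z/n$ and $\|\boldsymbol z\|_n^2=\langle\boldsymbol z,\boldsymbol z\rangle_n$. The empirical quantile function of $\boldsymbol z$ is $Q_{\boldsymbol z}$. The variable $Z$ is standard normal and independent of $\epsilon$, with distribution function $\Phi$. We write $\sigma^2=\operatorname{Var}\epsilon$, and $\rightsquigarrow$ for weak convergence. Other limits of random quantities are in probability.

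## 2 Method

### 2.1 Background on Weighted Composite Quantile Losses

A *score* is a nondecreasing function $a$ on $(0,1)$ with $\int a=0$ and $\int a^2=1$. Let $\phi_\tau(t)=t(\tau-\mathbb 1\{t<0\})$. Weighting the quantile levels by $da$ and profiling out the intercepts gives the dispersion of Jaeckel (1972):

$$D_a(\boldsymbol z)=\int\min_c\frac1n\sum_{i=1}^n\phi_\tau(z_i-c)\,da(\tau)=\int_0^1aQ_{\boldsymbol z}=\max_{\boldsymbol u\in\mathcal P_a}\langle\boldsymbol u,\boldsymbol z\rangle_n. \tag{2.1}$$

Here $\mathcal P_a$ is the convex hull of the permutations of the vector with entries $a_{n,i}=n\int_{(i-1)/n}^{i/n}a$. Its elements satisfy $\|\boldsymbol u\|_n\le1$. One maximizer is $\boldsymbol u_a(\boldsymbol z)=(a_{n,R_i})_{i\le n}$, where $R_i$ is the rank of $z_i$ and ties are broken by index. Put

$$\rho_a=\int_0^1a\,\Phi^{-1}\in(0,1].$$

The loss of ZKL, divided by their normalizing constant $\sigma_K$, has $da=\sigma_K^{-1}\sum_{k\le K}\delta_{\tau_k}$. For $\tau_k=k/(K+1)$, the value of $\rho_a^2$ is $2/\pi$ at $K=1$ and about $0.935$ at $K=9$. As $K\to\infty$, the score tends to the Wilcoxon score $\mathrm W(t)=\sqrt{12}(t-1/2)$, for which $\rho_{\mathrm W}^2=3/\pi$. Only the normal score $a=\Phi^{-1}$ has $\rho_a=1$.

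The proofs for Sections 3 and 4 use only that the step function with values $a_{n,i}$ is nondecreasing, is centered, has norm at most one, and tends to $a$ in $L^2$. The results for $\mathrm W$ therefore apply to any sequence $K_n\to\infty$ of equally spaced levels.

For the Lasso we use the square-root form (Belloni et al., 2011; Sun and Zhang, 2012), denoted by the symbol $\mathrm L$:

$$D_{\mathrm L}(\boldsymbol z)=\|\boldsymbol z-\bar z\mathbf 1\|_n,\qquad\boldsymbol u_{\mathrm L}(\boldsymbol z)=(\boldsymbol z-\bar z\mathbf 1)/D_{\mathrm L}(\boldsymbol z).$$

The last expression in (2.1) holds with $\mathcal P_{\mathrm L}=\{\boldsymbol u\perp\mathbf 1:\|\boldsymbol u\|_n\le1\}$. Under these normalizations all losses share the universal penalty level $\sqrt{2(\log p)/n}$.

### 2.2 The De-biased Tests

Let each of $a$ and $b$ be a score or $\mathrm L$. The first stage is

$$\widehat{\boldsymbol\beta}\in\operatorname*{argmin}_{\boldsymbol\beta}\ D_a(\boldsymbol Y-\mathbb X\boldsymbol\beta)+\lambda\|\boldsymbol\beta\|_1, \tag{2.2}$$

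where we take the minimizer of least Euclidean norm. Given a curvature estimate $\widehat\theta>0$, the de-biased estimator and the statistic for $H_0:\beta_1^*=0$ are

$$\widehat\beta_1^d=\widehat\beta_1+\frac{\boldsymbol x_1^T\boldsymbol u_b(\boldsymbol Y-\mathbb X\widehat{\boldsymbol\beta})}{\widehat\theta\,\|\boldsymbol x_1\|_2^2},\qquad T_{a,b}=\widehat\theta\,\|\boldsymbol x_1\|_2\,\widehat\beta_1^d.$$

When $\widehat\beta_1=0$, the statistic does not depend on $\widehat\theta$.

**Remark 2.1.** On the designs used below, this is asymptotically the test of ZKL. Their correction direction minimizes $\|\mathbb X\boldsymbol\mu\|_n$ under constraints that include $\langle\boldsymbol x_1,\mathbb X\boldsymbol\mu\rangle_n\ge1-\gamma_1$. With the constants of their Propositions 3.7 and 3.8, a union bound shows that $(1-\gamma_1)\mathbf e_1/\|\boldsymbol x_1\|_n^2$ is feasible with probability tending to one. By Cauchy–Schwarz, the optimal $\mathbb X\boldsymbol\mu$ is then a positive multiple of $\boldsymbol x_1$. Their use of indicators in place of ranks is covered by Lemma 6.2.

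## 3 Efficiency Results

In this section and the next, $\boldsymbol X_i\sim N(\mathbf 0,\mathbf I_p)$.

**Assumption 3.1.** The noise has a fixed, positive, absolutely continuous density $f$, and $\ell=-f'/f$ satisfies $\mathbb E\ell(\epsilon)^2<\infty$.

**Assumption 3.2.** We have $p\to\infty$, $s<p$, $\sqrt{2(\log p)/n}\le\lambda\to0$, and $s\lambda^2\to\kappa<\infty$.

The first assumption allows Cauchy noise. The second implies $s=o(n)$. A *signal* is a sequence of vectors $\boldsymbol\gamma\in\mathbb R^p$ with zero first entry, at most $s$ nonzero entries and bounded Euclidean norm. We consider the local alternatives $\boldsymbol\beta^*=hn^{-1/2}\mathbf e_1+\boldsymbol\gamma$ with $h$ fixed.

### 3.1 Exact Local Power

Let $f_r$, $F_r$ and $Q_r$ be the density, distribution function and quantile function of $\epsilon+rZ$. Define

$$\theta_a(r)=\int f_r(Q_r(\tau))\,da(\tau),\qquad\theta_{\mathrm L}(r)=(\sigma^2+r^2)^{-1/2}. \tag{3.1}$$

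At $r=0$, the first quantity is $\theta_K/\sigma_K$ in the notation of ZKL. Let $r_{a,n}$ solve

$$r^2=\sum_j\min\{\gamma_j^2,\ \lambda^2/\theta_a(r)^2\}. \tag{3.2}$$

By Lemma 6.1, $r\theta_a(r)$ is continuous and strictly increasing. Dividing (3.2) by $r^2$ shows that the solution exists and is unique. It satisfies $r_{a,n}\le\|\boldsymbol\gamma\|_2$.

**Theorem 3.3.** Suppose Assumptions 3.1 and 3.2 hold, with $\sigma<\infty$ if $a$ or $b$ is $\mathrm L$. Let $\bar\beta_j=\operatorname{sign}(\gamma_j)(|\gamma_j|-\lambda/\theta_a(r_{a,n}))_+$. Then $\operatorname{supp}\widehat{\boldsymbol\beta}\subseteq\operatorname{supp}\boldsymbol\gamma$ with probability tending to one, $\|\widehat{\boldsymbol\beta}-\bar{\boldsymbol\beta}\|_2\to0$, and

$$T_{a,b}-h\,\theta_b(r_{a,n})\rightsquigarrow N(0,1).$$

All the tests thus have the correct asymptotic level. If $\widehat\theta/\theta_b(r_{a,n})\to1$, then $\sqrt n(\widehat\beta_1^d-\beta_1^*)$ is asymptotically centered normal with variance $\theta_b(r_{a,n})^{-2}$. For $\kappa=0$ this is the variance found by ZKL. For $\kappa>0$ it depends on the first stage and on the signal.

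### 3.2 The Worst Case over Noise Laws and Signals

For $\kappa<1$, define

$$\mathrm{Eff}_a(\kappa)=\inf_{f,\boldsymbol\gamma}\ \liminf_{n\to\infty}\frac{\theta_a(r_{a,n})^2}{\theta_{\mathrm L}(r_{\mathrm L,n})^2}.$$

The infimum is over all signals and all finite-variance densities satisfying Assumption 3.1. Both methods use the same $\lambda$.

**Proposition 3.4.** For every score $a$ and every $0\le\kappa<1$,

$$\mathrm{Eff}_a(\kappa)=\inf_f\ \inf_{r\ge0:\ r\theta_a(r)\le\sqrt\kappa}H_f(r),\qquad H_f(r)=\frac{\sigma^2\theta_a(r)^2}{1-r^2\theta_a(r)^2}. \tag{3.3}$$

If $\rho_a^2\le\kappa<1$, the infimum over signals is zero for each fixed $f$, whichever score is used in the correction. Moreover, $\inf_{\kappa<1}\mathrm{Eff}_a(\kappa)$ equals one for $a=\Phi^{-1}$ and zero for every other score.

We now specialize to equally spaced levels. For a random variable $\xi$ with independent copy $\xi'$, and for $0<k<3/\pi$, put

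$$\mathcal E(\xi)=\mathbb Ee^{-(\xi-\xi')^2/4},\qquad E(k)=\frac k{1-k}\inf\big\{\operatorname{Var}\xi:\mathcal E(\xi)=\sqrt{\pi k/3}\big\}.$$

**Theorem 3.5.** For $0<\kappa<3/\pi$, we have $\mathrm{Eff}_{\mathrm W}(\kappa)=\inf_{0<k\le\kappa}E(k)$. Furthermore:

(i) $\mathrm{Eff}_{\mathrm W}(0)=0.864$, and $\mathrm{Eff}_{\mathrm W}(\kappa)=0.864-0.136\kappa+o(\kappa)$ as $\kappa\downarrow0$. The value is strictly below $0.864$ for every $\kappa>0$.

(ii) $\mathrm{Eff}_{\mathrm W}$ is given by (1.2) on $[0.8,3/\pi]$ and vanishes on $[3/\pi,1)$.

(iii) $\mathrm{Eff}_{\mathrm W}(\kappa)\ge0.7$ if and only if $\kappa\le\kappa^*$, where $\kappa^*=0.8375\ldots$ is the unique point of $[0.8,3/\pi]$ at which (1.2) equals $0.7$.

On $[0.8,3/\pi)$, the infimum is approached by the mixtures $\frac12N(-1,\delta^2)+\frac12N(1,\delta^2)$ as $\delta\downarrow0$. Each of them satisfies the noise assumption of ZKL.

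## 4 Other Choices of the First Stage

### 4.1 Truncated, Refitted and Reweighted Estimators

The loss of efficiency comes from the first-stage error, which one might hope to remove by refitting. The next result shows that there may be nothing to refit.

**Proposition 4.1.** Suppose Assumptions 3.1 and 3.2 hold, $a$ is a score, and $\log s=o(\log p)$. Let $\boldsymbol\gamma$ have $s'\le s$ nonzero entries, all equal to $B/\sqrt{s'}$. Suppose $s'\lambda^2\to k$ and $B\theta_a(B)<\sqrt k$. With probability tending to one, zero is the unique solution of (2.2) at every penalty level $\lambda'\ge\lambda$.

On this event, the truncated and post-selection estimators of ZKL are zero. So is every local linear approximation step for SCAD started at this fit.

These signals already give the worst case. Take any $r>0$ allowed in (3.3), put $k=r^2\theta_a(r)^2$, and let $B<r$. The limiting efficiency is at most $\sigma^2\theta_a(B)^2/(1-k)$, which tends to $H_f(r)$ as $B\uparrow r$.

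### 4.2 Arbitrary Losses and Tuning Rules

Consider a stationary point of any loss of the residuals plus $\lambda\|\boldsymbol\beta\|_1$. It comes with a subgradient vector $\boldsymbol u$ such that $|\langle\boldsymbol u,\boldsymbol x_j\rangle_n|\le\lambda$ for all $j$, with equality at the selected variables. Let $\rho(\boldsymbol u)=\int Q_{\boldsymbol u}\Phi^{-1}/\|\boldsymbol u\|_n$, which measures how Gaussian the entries of $\boldsymbol u$ look.

**Theorem 4.2.** Suppose $p/n\to\infty$, and let $S$ be a deterministic set of size $o(n)$. There are $\delta_n\to0$ such that, with probability tending to one, every pair $(\boldsymbol u,\lambda)$ with $\boldsymbol u\ne\mathbf 0$ and $\max_j|\langle\boldsymbol u,\boldsymbol x_j\rangle_n|\le\lambda$ satisfies

$$\lambda\ge(1-\delta_n)\|\boldsymbol u\|_n\sqrt{\frac{2\log(p/n)}n},$$

$$\#\{j\in S:|\langle\boldsymbol u,\boldsymbol x_j\rangle_n|=\lambda\}\le\big(\rho(\boldsymbol u)^2+\delta_n\big)\frac n{2\log(p/n)}.$$

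**Corollary 4.3.** Suppose the noise has a density, $p/n\to\infty$ and $\|\boldsymbol\beta^*\|_0=o(n)$. Fix a score $a$ and a sequence $d_n=o(n)$. With probability tending to one, simultaneously for all $\lambda>0$, every solution of (2.2) with at most $d_n$ nonzero entries satisfies

$$|\operatorname{supp}\widehat{\boldsymbol\beta}\cap\operatorname{supp}\boldsymbol\beta^*|\le(\rho_a^2+o(1))\frac n{2\log(p/n)}.$$

The bound holds however large the coefficients are, and $\lambda$ may depend on the data. Its constant is sharp when $\log n\ll\log p\ll n$. To see this, take the universal level, $0<\kappa<\rho_a^2$, and $s$ coefficients equal to a large multiple of $\lambda$. By Theorem 3.3, only $o(s)$ of them are missed.

## 5 Bounded Designs: a Quadratic Gap in Sample Size

Under the Gaussian design the two methods break down at sample sizes that differ by a constant factor. We now give a design on which the factor is unbounded.

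Fix $S\subseteq\{2,\dots,p\}$ of size $s$, put $\boldsymbol v=\mathbf 1_S/\sqrt s$, and let $3\le m=m_n\le s$. With probability $(3m-1)/(m^2-1)$, which is at most $3/m$, let $V$ be uniform on $[-\sqrt m,\sqrt m]$. Otherwise let it be uniform on $[-m^{-1/2},m^{-1/2}]$. Then $\mathbb EV^2=1$. With $\boldsymbol\eta$ uniform on $\{\pm1\}^p$ and independent of $V$, set

$$\boldsymbol X=(\mathbf I-\boldsymbol v\boldsymbol v^T)\boldsymbol\eta+V\boldsymbol v. \tag{5.1}$$

This vector has mean zero, identity covariance and entries bounded by 3. It is sub-Gaussian with variance proxy $m$. Define

$$\Delta_a(m)=m^{-1/2}+\sqrt m\sup_{A\subseteq(0,1),\ |A|\le4/m}\int_A|a|.$$

By Cauchy–Schwarz, $\Delta_a(m)\to0$ as $m\to\infty$ for every score. For any number of equally spaced levels, $|a|\le\sqrt3$, so $\Delta_a(m)<8/\sqrt m$.

**Theorem 5.1.** Consider the design (5.1). Suppose Assumptions 3.1 and 3.2 hold with $\sigma<\infty$ and $\kappa<1$. Let $a$ and $b$ be scores, and suppose

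$$\lambda\ge3\sqrt{(\log p)/n},\qquad\lambda\sqrt s>2\Delta_a(m).$$

Let $\boldsymbol\beta^*=hn^{-1/2}\mathbf e_1+B_n\boldsymbol v$.

(i) For any sequence $B_n$, with probability tending to one, zero is the unique solution of (2.2) at every level $\lambda'\ge\lambda$.

(ii) If $B_n/\sqrt m\to\infty$, then for every $h$,

$$T_{a,b}\rightsquigarrow N(0,1),\qquad T_{\mathrm L,\mathrm L}\rightsquigarrow N\big(h\sqrt{1-\kappa}/\sigma,\ 1\big).$$

In our normalization the penalty level of ZKL is at least $8\sqrt{(\log p)/n}$, so the theorem covers it. There are three consequences.

*No weighting works for all sub-Gaussian designs.* Given any score, including $\Phi^{-1}$, and any $\kappa\in(0,1)$, a large fixed $m$ gives efficiency zero.

*The gap can be quadratic.* Take $m=s$, equally spaced levels and $\lambda\asymp\sqrt{(\log p)/n}$. Throughout the range

$$s\log p\ll n\le s^2(\log p)/29,$$

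the de-biased Lasso has the same local power as least squares with known nuisance coefficients. The local power of the robust test equals its level. This design meets Assumption 3.5a of ZKL with a fixed constant. Its smallest variance proxy diverges, so that assumption does not give the dimension-free sub-Gaussian bound asserted in their §3.2.

*The first-stage condition of ZKL is necessary.* For fixed $K$ and noise law, their Theorem 4.3 gives the optimal rate when $n\ge Cm_0^2s\log p$, where $m_0$ is a third-moment constant of the design. For (5.1), $\mathbb E|\boldsymbol w^T\boldsymbol X|^3\le C\sqrt m\|\boldsymbol w\|_2^3$, so $m_0\le C\sqrt m$. By part (i), the estimator is zero when $n\le ms(\log p)/29$. The two bounds match up to a constant.

The mechanism is that a robust loss mistakes a signal concentrated on a few rows for outliers. This idea underlies the restricted nonlinearity condition of Belloni and Chernozhukov (2011), the square-root barrier of Donoho and Huo (2001), and the spread conditions studied by Chen and d'Orsi (2022).

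## 6 Proof of Main Results

We use three lemmas, proved in Appendix B. Write $U_r=a(F_r(\epsilon+rZ))$ and $\boldsymbol\ell=(\ell(\epsilon_i))_{i\le n}$.

**Lemma 6.1.** Under Assumption 3.1, every score satisfies $\theta_a(r)=\mathbb E[\ell(\epsilon)U_r]$ and $r\theta_a(r)=\mathbb E[ZU_r]$. The function $\theta_a$ is positive and continuous on $[0,\infty)$. The function $r\theta_a(r)$ increases strictly from $0$ to the limit $\rho_a$.

**Lemma 6.2.** Let $\boldsymbol W$ have i.i.d. entries with a fixed continuous distribution function $F$, and suppose $\|\boldsymbol z-\boldsymbol W\|_n\to0$. Then $\|\boldsymbol u_a(\boldsymbol z)-a(F(\boldsymbol W))\|_n\to0$. For a $K$-level score and $F$ with unique quantiles, the same holds for the vector with entries $\sigma_K^{-1}\sum_k(\tau_k-\mathbb 1\{z_i\le\widehat c_k\})$, where $\widehat c_k$ is any sample $\tau_k$-quantile of $\boldsymbol z$.

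**Lemma 6.3.** Suppose Assumption 3.1 holds and $\boldsymbol x_1$ is standard Gaussian or Rademacher, independent of the other columns. The laws with fixed $h$ are contiguous to those with $h=0$. Suppose that, under $h=0$, the statistic $\boldsymbol u$ is a function of $\boldsymbol\epsilon$ and the other columns, with $\|\boldsymbol u\|_n\to1$ and $\langle\boldsymbol\ell,\boldsymbol u\rangle_n\to\vartheta$. In the Rademacher case, suppose also that $\|\boldsymbol u\|_\infty/\sqrt n\to0$. Then $\boldsymbol x_1^T\boldsymbol u/\|\boldsymbol x_1\|_2\rightsquigarrow N(h\vartheta,1)$ under $h$.

### 6.1 Proof of Theorem 3.3

We reduce (2.2) to $s=o(n)$ dimensions and then replace its loss by a deterministic radial function. By contiguity, we may take $h=0$ until the last step. Write $S=\operatorname{supp}\boldsymbol\gamma$, $r_n=r_{a,n}$ and $\theta_n=\theta_a(r_n)$. Since $s=o(n)$, we have $\|\mathbb X_S^T\mathbb X_S/n-\mathbf I\|_{\mathrm{op}}\to0$ (Vershynin, 2012, Theorem 5.39).

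**The support.** Let $v^*$ be the optimal value of (2.2) restricted to $S$. By the minimax theorem, some $\widetilde{\boldsymbol u}\in\mathcal P_a$ satisfies $\langle\widetilde{\boldsymbol u},\boldsymbol Y\rangle_n=v^*$ and $|\langle\widetilde{\boldsymbol u},\boldsymbol x_j\rangle_n|\le\lambda$ for $j\in S$. Take the one of least norm, which is a function of $(\mathbb X_S,\boldsymbol\epsilon)$. For every $\boldsymbol\beta$,

$$D_a(\boldsymbol Y-\mathbb X\boldsymbol\beta)+\lambda\|\boldsymbol\beta\|_1\ge v^*+\sum_{j\notin S}\big(\lambda-|\langle\widetilde{\boldsymbol u},\boldsymbol x_j\rangle_n|\big)|\beta_j|.$$

Given $(\mathbb X_S,\boldsymbol\epsilon)$, each inner product in the sum is centered normal with variance at most $1/n$. All the brackets are therefore positive outside an event of probability at most $2p\,\Phi(-\sqrt{2\log p})\to0$. When they are positive, the full and restricted problems have the same solutions.

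**The loss.** Put $\Psi(r)=\int_0^rx\theta_a(x)\,dx$, a strictly convex function. We claim that, for each fixed $M$,

$$\sup_{\boldsymbol w\in\mathbb R^S,\ \|\boldsymbol w\|_2\le M}\big|D_a(\boldsymbol\epsilon-\mathbb X_S\boldsymbol w)-D_a(\boldsymbol\epsilon)-\Psi(\|\boldsymbol w\|_2)\big|\to0. \tag{6.1}$$

First let $a$ be a score, and let $\boldsymbol g\sim N(\mathbf 0,\mathbf I_n)$ be independent of $\boldsymbol\epsilon$. By (2.1),

$$D_a(\boldsymbol\epsilon+r\boldsymbol g)-D_a(\boldsymbol\epsilon)=\int_0^r\langle\boldsymbol u_a(\boldsymbol\epsilon+x\boldsymbol g),\boldsymbol g\rangle_n\,dx.$$

The integrand is bounded by $\|\boldsymbol g\|_n$ and tends to $x\theta_a(x)$ by Lemmas 6.1 and 6.2. Hence the left side tends to $\Psi(r)$ in $L^1$, and so does its conditional mean given $\boldsymbol\epsilon$. That mean is 1-Lipschitz in $r$, so it converges uniformly on $[0,M]$.

Given $\boldsymbol\epsilon$, the left side is $M/\sqrt n$-Lipschitz in $\boldsymbol g$. It deviates from its mean by more than $\delta$ with probability at most $2e^{-n\delta^2/(2M^2)}$. Apply this on a $\delta$-net of the ball, which has at most $(1+2M/\delta)^s=e^{o(n)}$ points. With probability tending to one the loss is 2-Lipschitz in $\boldsymbol w$, and (6.1) follows.

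Now let $a=\mathrm L$. For any $\boldsymbol z$ independent of $\mathbb X_S$,

$$\mathbb E\big[\|\mathbb X_S^T\boldsymbol z/n\|_2^2\mid\boldsymbol z\big]\le(s/n)\|\boldsymbol z\|_n^2. \tag{6.2}$$

Taking $\boldsymbol z=\mathbf 1$ and $\boldsymbol z=\boldsymbol\epsilon$ gives $D_{\mathrm L}(\boldsymbol\epsilon-\mathbb X_S\boldsymbol w)^2-\sigma^2-\|\boldsymbol w\|_2^2\to0$ uniformly on the ball. This implies (6.1).

**The minimizer.** Let $J(\boldsymbol w)=\Psi(\|\boldsymbol w\|_2)+\lambda\|\boldsymbol\gamma+\boldsymbol w\|_1$ and $\boldsymbol w_n=\bar{\boldsymbol\beta}-\boldsymbol\gamma$. By (3.2), $\|\boldsymbol w_n\|_2=r_n$. Also, $-\theta_n\boldsymbol w_n$ is a subgradient of $\lambda\|\cdot\|_1$ at $\bar{\boldsymbol\beta}$. With $t=\|\boldsymbol w\|_2$, this gives

$$J(\boldsymbol w)-J(\boldsymbol w_n)\ge\big[\Psi(t)-\Psi(r_n)-\Psi'(r_n)(t-r_n)\big]+\theta_n\big[r_nt-\boldsymbol w_n^T\boldsymbol w\big].$$

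Both brackets are nonnegative, and

$$\|\boldsymbol w-\boldsymbol w_n\|_2^2=(t-r_n)^2+2(r_nt-\boldsymbol w_n^T\boldsymbol w).$$

Since $r_n$ is bounded, the excess of $J$ on the sphere $\|\boldsymbol w-\boldsymbol w_n\|_2=\delta$ is at least some $c(\delta)>0$. By (6.1), with probability tending to one the empirical objective is larger everywhere on this sphere than at its center. Convexity then gives $\|\widehat{\boldsymbol\beta}-\bar{\boldsymbol\beta}\|_2\to0$.

**The statistic.** Pass to a subsequence with $r_n\to r$. Write $-\mathbb X\boldsymbol w_n=r_n\boldsymbol g$, with $\boldsymbol g$ standard Gaussian and independent of $\boldsymbol\epsilon$. The residual $\boldsymbol z$ of the restricted fit is a function of $(\mathbb X_S,\boldsymbol\epsilon)$, and $\|\boldsymbol z-\boldsymbol\epsilon-r\boldsymbol g\|_n\to0$.

If $b$ is a score, Lemmas 6.1 and 6.2 give $\|\boldsymbol u_b(\boldsymbol z)\|_n\to1$ and $\langle\boldsymbol\ell,\boldsymbol u_b(\boldsymbol z)\rangle_n\to\theta_b(r)$. If $b=\mathrm L$, the same limits follow from (6.2), applied also to $\boldsymbol\ell$, together with $\mathbb E\ell(\epsilon)=0$ and $\mathbb E[\epsilon\ell(\epsilon)]=1$. With probability tending to one, $T_{a,b}=\boldsymbol x_1^T\boldsymbol u_b(\boldsymbol z)/\|\boldsymbol x_1\|_2$. Lemma 6.3 completes the proof. □

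### 6.2 Proof of Proposition 3.4

Put $v_a=1/\theta_a(r_{a,n})$ and $v_{\mathrm L}=1/\theta_{\mathrm L}(r_{\mathrm L,n})$. The function $R(v)=\sum_j\min\{\gamma_j^2/v^2,\lambda^2\}$ is nonincreasing and at most $s\lambda^2$. Equation (3.2) gives

$$r_{a,n}^2/v_a^2=R(v_a),\qquad\sigma^2/v_{\mathrm L}^2=1-R(v_{\mathrm L}).$$

If $v_{\mathrm L}\le v_a$, then $\sigma^2/v_{\mathrm L}^2\le1-r_{a,n}^2/v_a^2$. In all cases, therefore,

$$v_{\mathrm L}^2/v_a^2\ge\min\{1,H_f(r_{a,n})\}.$$

Every limit point $r$ of $r_{a,n}$ satisfies $r\theta_a(r)\le\sqrt\kappa$. The right side of (3.3) is at most one, because $H_f(0)=\rho_a^2$ for Gaussian noise. This proves the lower bound in (3.3).

For the upper bound, the zero signal gives $H_f(0)$. Now let $r>0$ and $k=r^2\theta_a(r)^2\le\kappa$. Take $s'=\min\{s,\lfloor k/\lambda^2\rfloor\}$ coefficients equal to $M\lambda$, where $M>\max\{1/\theta_a(r),\sigma/\sqrt{1-k}\}$. For large $n$, and for either loss, (3.2) is solved by the root of $x\theta(x)=\lambda\sqrt{s'}$. Thus $r_{a,n}\to r$ and $v_{\mathrm L}^2\to\sigma^2/(1-k)$. The efficiency tends to $H_f(r)$.

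If $\kappa\ge\rho_a^2$, Lemma 6.1 allows every $r$ in this construction. Since $\theta_b(r)\le1/r$, the limiting efficiency with correction score $b$ is at most $\sigma^2/((1-\kappa)r^2)$. This tends to zero as $r\to\infty$.

Finally, let $a=\Phi^{-1}$. The inequality of Chernoff and Savage (1958), applied to $\epsilon+rZ$, states that $(\sigma^2+r^2)\theta_a(r)^2\ge1$. Equivalently, $H_f(r)\ge1$. Every other score has $\rho_a<1$. □

### 6.3 Proof of Theorem 3.5

The main step is the following extremal inequality.

**Lemma 6.4.** If $\operatorname{Var}\xi=x\le1$, then $\mathcal E(\xi)\ge(1+e^{-x})/2$. Equality holds for the uniform law on $\{\pm\sqrt x\}$.

*Proof.* Center $\xi$, and let $\zeta$ be an independent variable uniform on $\{\pm\sqrt x\}$. The Gaussian kernel is positive definite, so

$$\mathcal E(\xi)\ge2\,\mathbb Ee^{-(\xi-\zeta)^2/4}-\mathcal E(\zeta)=2e^{-x/4}\,\mathbb Eg(\xi^2)-\mathcal E(\zeta),$$

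where $g(y)=e^{-y/4}\cosh(\sqrt{xy}/2)$. We show that $g$ is convex on $[0,\infty)$. The product formula for the hyperbolic cosine gives

$$\Lambda(y):=\log\cosh\frac{\sqrt{xy}}2=\sum_{j\ge1}\log\Big(1+\frac{xy}{\pi^2(2j-1)^2}\Big).$$

Hence $0\le\Lambda'\le x/8$ and $\Lambda''\ge-x^2/96$. For $x\le1$,

$$g''/g=(1/4-\Lambda')^2+\Lambda''\ge1/64-1/96>0.$$

Jensen's inequality yields $e^{-x/4}\mathbb Eg(\xi^2)\ge e^{-x/4}g(x)=(1+e^{-x})/2=\mathcal E(\zeta)$. □

**The variational formula.** We have $\theta_{\mathrm W}(r)=\sqrt{12}\int f_r^2$. The integral is the density of $\epsilon-\epsilon'+\sqrt2rZ$ at zero. For $r>0$ and $k=r^2\theta_{\mathrm W}(r)^2$, it follows that

$$\mathcal E(\epsilon/r)=\sqrt{\pi k/3},\qquad H_f(r)=\frac k{1-k}\operatorname{Var}(\epsilon/r).$$

These identities make sense for every finite-variance law. Restricting to Assumption 3.1 does not change the infimum at a given $k$. Indeed, take $\xi$ with $\mathcal E(\xi)=\sqrt{\pi k/3}$, and let $\epsilon$ be $\xi$ plus independent $N(0,\delta^2)$ noise. This law satisfies the assumption. Since $r\mapsto\mathcal E(\xi/r)$ is strictly increasing, the root of $\mathcal E(\epsilon/r)=\mathcal E(\xi)$ tends to one as $\delta\downarrow0$. The formula now follows from (3.3).

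**Part (i).** Hodges and Lehmann (1956) proved that every density $q$ with variance $v$ satisfies $12v(\int q^2)^2\ge0.864$. Equality holds for $q(x)=\frac34(1-x^2)_+$. Smoothing this density gives $\mathrm{Eff}_{\mathrm W}(0)=0.864$. Applying the inequality to $f_r$ gives

$$E(k)\ge\frac{0.864-k}{1-k}. \tag{6.3}$$

For the parabolic density, $\sigma^2=1/5$, $\int f^2=3/5$ and $\int f'^2=3/2$. Plancherel's identity gives $\int f_r^2=\frac35-\frac32r^2+o(r^2)$. Hence $(\sigma^2+r^2)\theta_{\mathrm W}(r)^2=0.864+o(r^2)$, and (6.3) is an equality up to $o(k)$. This proves the expansion. Since $\mathrm{Eff}_{\mathrm W}$ is nonincreasing, it is below $0.864$ for every $\kappa>0$.

**Parts (ii) and (iii).** For $0<x\le1$, put

$$k(x)=\frac3\pi\Big(\frac{1+e^{-x}}2\Big)^2,\qquad G(x)=\frac1{k(x)}-1.$$

By Lemma 6.4, the least variance compatible with $\mathcal E(\xi)=(1+e^{-x})/2$ is $x$. Thus $E(k(x))=x/G(x)$, which is the expression (1.2) evaluated at $k(x)$. Next,

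$$0<G'(x)=\frac{8\pi e^{-x}}{3(1+e^{-x})^3}\le\frac{32\pi}{81}<\frac43.$$

So $x/G(x)$ has positive derivative wherever its value is at most $3/4$. It starts from zero, and once it reaches $3/4$ it cannot fall below that value.

For $k\le k(1)<0.45$, the bound (6.3) exceeds $3/4$. Also $E(0.8)=0.7425\ldots<3/4$. Therefore $E$ is strictly decreasing on $[0.8,3/\pi)$, and $\inf_{k\le\kappa}E(k)=E(\kappa)$ there. Proposition 3.4 covers $\kappa\ge3/\pi$. Solving $x=0.7\,G(x)$ gives $x\approx0.1358$ and $\kappa^*\approx0.8375$. □

### 6.4 Proof of Theorem 5.1

We work under $h=0$ and transfer the conclusions by Lemma 6.3. Let $\boldsymbol V=(V_i)_{i\le n}$, and let $\mathbb H$ have rows $\boldsymbol\eta_i^T$. Then $\boldsymbol Y=\boldsymbol\epsilon+B_n\boldsymbol V$, so $\boldsymbol u=\boldsymbol u_a(\boldsymbol Y)$ is independent of $\mathbb H$.

**The robust fit.** We have

$$\langle\boldsymbol u,\boldsymbol x_j\rangle_n=v_j\langle\boldsymbol u,\boldsymbol V\rangle_n+\langle\boldsymbol u,\mathbb H(\mathbf I-\boldsymbol v\boldsymbol v^T)\mathbf e_j\rangle_n.$$

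Given $\boldsymbol u$, the last term is a Rademacher sum whose squared coefficients add up to at most $1/n$. By Hoeffding's inequality, it is at most $\lambda/2$ in absolute value for all $j$, outside an event of probability at most $2p^{-1/8}$.

Since $n/m\to\infty$, with probability tending to one at most $4n/m$ of the $|V_i|$ exceed $m^{-1/2}$. In that case $|\langle\boldsymbol u,\boldsymbol V\rangle_n|\le\Delta_a(m)<\lambda\sqrt s/2$. Therefore $\lambda_*:=\max_j|\langle\boldsymbol u,\boldsymbol x_j\rangle_n|<\lambda$. Part (i) follows from

$$D_a(\boldsymbol Y-\mathbb X\boldsymbol\beta)+\lambda'\|\boldsymbol\beta\|_1\ge D_a(\boldsymbol Y)+(\lambda'-\lambda_*)\|\boldsymbol\beta\|_1. \tag{6.4}$$

**The robust test.** Extend the distribution function of $V$ from its support to a strictly increasing, $\sqrt m$-Lipschitz function $\Gamma$ on $\mathbb R$. The vector $\Gamma(\boldsymbol Y/B_n)$ has the same ranks as $\boldsymbol Y$, and

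$$\|\Gamma(\boldsymbol Y/B_n)-\Gamma(\boldsymbol V)\|_n\le\sqrt m\,\|\boldsymbol\epsilon\|_n/B_n\to0.$$

The entries of $\Gamma(\boldsymbol V)$ are uniform and independent of $\boldsymbol\epsilon$. Lemma 6.2 therefore gives $\langle\boldsymbol\ell,\boldsymbol u_b(\boldsymbol Y)\rangle_n\to0$. Also $\max_i|b_{n,i}|=o(\sqrt n)$, because $b\in L^2$. Lemma 6.3 applies with $\vartheta=0$.

**The Lasso.** We have $\|\mathbb H_S^T\mathbb H_S/n-\mathbf I\|_{\mathrm{op}}\to0$. Moreover, $\operatorname{Var}(\|\boldsymbol V\|_n^2)\le m/n$ and $\mathbb E\|\mathbb H_S^T\boldsymbol V/n\|_2^2=s/n$. Together these give $\|\mathbb X_S^T\mathbb X_S/n-\mathbf I\|_{\mathrm{op}}\to0$.

For $a=b=\mathrm L$, the argument of §6.1 uses only this fact, the bound (6.2), the tail bound for columns outside $S$, and boundedness of $r_{\mathrm L,n}$. Here (6.2) holds by isotropy, and Hoeffding's inequality supplies the tail bound. Since $B_n\to\infty$, equation (3.2) gives $\sigma^2+r_{\mathrm L,n}^2\to\sigma^2/(1-\kappa)$.

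Finally, the residuals are bounded by $\|\boldsymbol\epsilon\|_\infty+O_P(\sqrt s)=o_P(\sqrt n)$. Lemma 6.3 applies with $\vartheta=\sqrt{1-\kappa}/\sigma$. □

## 7 Numerical Results

The values below are evaluations of the limit formulas, not simulations. For Gaussian noise, $\theta_a(r)=\rho_a(\sigma^2+r^2)^{-1/2}$. With $s$ large coefficients, the efficiency of $T_{a,b}$ is therefore

$$\rho_b^2\,\frac{(1-\kappa/\rho_a^2)_+}{1-\kappa}.$$

A zero value is a limit as the signal grows.

Table 1: Efficiency relative to the de-biased Lasso under Gaussian design and noise.

| First stage + correction | $\kappa=0$ | 0.2 | 0.4 | 0.6 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|
| LAD + nine levels | 0.935 | 0.802 | 0.579 | 0.135 | 0 | 0 |
| Nine levels in both | 0.935 | 0.919 | 0.892 | 0.838 | 0.677 | 0.354 |
| Wilcoxon in both | 0.955 | 0.944 | 0.925 | 0.887 | 0.775 | 0.549 |

The first row is the inexpensive combination used in the main simulations of ZKL. It is already below 70% at $\kappa=0.31$.

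## 8 Conclusion and Discussion

For the standard Gaussian design, the 70% guarantee holds exactly up to $s\lambda^2\approx0.8375$. For bounded designs it can fail at $s\asymp\sqrt{n/\log p}$. In both cases the obstruction lies in the robust first stage.

Our positive statements concern local tests of a covariate that is independent of the others. They do not extend the confidence intervals of ZKL to general covariance matrices at this sparsity. Our negative statements concern penalized quantile fits and estimators built from them, and they are not minimax bounds over all procedures. For example, under the Gaussian design a Lasso first stage with a Wilcoxon correction retains $0.864$, by Theorem 3.3 and the Hodges–Lehmann inequality. That choice gives up robustness. Corollary 4.3 also leaves open fits with order $n$ variables.

Two questions remain. One is to identify the least favorable noise for small $\kappa$. The other is whether a polynomial-time method that needs no noise moments can avoid the quadratic gap on all bounded designs.

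## A Proof of Results in Section 4

*Proof of Proposition 4.1.* By contiguity, take $h=0$. Put $\boldsymbol v=\boldsymbol\gamma/B$, $\boldsymbol g=\mathbb X\boldsymbol v$ and $\boldsymbol u=\boldsymbol u_a(\boldsymbol\epsilon+B\boldsymbol g)$. The matrix $\mathbb X(\mathbf I-\boldsymbol v\boldsymbol v^T)$ is independent of $(\boldsymbol\epsilon,\boldsymbol g)$. Hence

$$\langle\boldsymbol u,\boldsymbol x_j\rangle_n=v_j\langle\boldsymbol u,\boldsymbol g\rangle_n+\zeta_j,$$

where each $\zeta_j$ is conditionally centered normal with variance at most $1/n$.

Off the support, $\max_j|\zeta_j|<\lambda$ with probability tending to one. On the support, $\max_j|\zeta_j|=O_P(\sqrt{\log(2s)/n})=o_P(\lambda)$. There, Lemmas 6.1 and 6.2 also give $v_j\langle\boldsymbol u,\boldsymbol g\rangle_n/\lambda\to B\theta_a(B)/\sqrt k<1$. Now apply (6.4). □

*Proof of Theorem 4.2.* The first inequality is a version of Gluskin's (1989) inradius bound for Gaussian polytopes. We derive it from Gordon's (1985) inequality: for a compact set $\mathcal T$ of unit vectors and $\boldsymbol g\sim N(\mathbf 0,\mathbf I_p)$,

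$$\mathbb E\min_{\|\boldsymbol u\|_2=1}\max_{\boldsymbol t\in\mathcal T}\boldsymbol u^T\mathbb X\boldsymbol t\ge\mathbb E\max_{\boldsymbol t\in\mathcal T}\boldsymbol g^T\boldsymbol t-\sqrt n.$$

Let $\mathcal T$ consist of the vectors with $n$ nonzero entries, each equal to $\pm n^{-1/2}$. Splitting the coordinates into $n$ blocks shows that the right side is at least $(1-o(1))\sqrt{2n\log(p/n)}$. The min-max is 1-Lipschitz in $\mathbb X$, so it lies within $O_P(1)$ of its mean. Since $\boldsymbol u^T\mathbb X\boldsymbol t\le\sqrt n\|\mathbb X^T\boldsymbol u\|_\infty$, the first inequality follows.

For a unit vector $\boldsymbol w\in\mathbb R^S$, the quantity $\|Q_{\mathbb X_S\boldsymbol w}-\Phi^{-1}\|_{L^2}$ tends to zero. It is an $n^{-1/2}$-Lipschitz function of the standard Gaussian vector $\mathbb X_S\boldsymbol w$. The net argument used for (6.1) makes the convergence uniform in $\boldsymbol w$. By the rearrangement inequality, uniformly in $\boldsymbol u$,

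$$\|\mathbb X_S^T\boldsymbol u/n\|_2=\sup_{\|\boldsymbol w\|_2=1}\langle\boldsymbol u,\mathbb X_S\boldsymbol w\rangle_n\le(\rho(\boldsymbol u)+o_P(1))\|\boldsymbol u\|_n.$$

If $N$ indices in $S$ attain $\lambda$, the left side is at least $\lambda\sqrt N$. Combining this with the first inequality proves the second. □

*Proof of Corollary 4.3.* Consider the sum of the span of $d_n$ columns and the space of vectors constant on the blocks of a partition with fewer than $n-d_n$ blocks. Given $\mathbb X$, there are finitely many such subspaces, all proper. Almost surely $\boldsymbol Y$ avoids them. Hence every fit with at most $d_n$ variables has a residual $\boldsymbol z$ with at least $n-d_n$ distinct values. At most $2d_n$ of its entries are involved in ties.

The vector $\boldsymbol u$ in the optimality conditions attains the maximum in (2.1). It is thus a convex combination of permutations of $(a_{n,i})$ ordered like $\boldsymbol z$, and it agrees with $\boldsymbol u_a(\boldsymbol z)$ at every untied entry. Therefore

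$$\|\boldsymbol u-\boldsymbol u_a(\boldsymbol z)\|_n^2\le4\sup_{|A|\le2d_n/n}\int_Aa^2\to0.$$

So $\rho(\boldsymbol u)\to\rho_a$ uniformly, and Theorem 4.2 applies. □

## B Proof of Technical Lemmas

We use one elementary fact. If $\xi_n$ and $\xi_n'$ are uniform on $(0,1)$ and $\xi_n-\xi_n'\to0$, then

$$\mathbb E\big(a(\xi_n)-a(\xi_n')\big)^2\to0. \tag{B.1}$$

This is clear for continuous functions on $[0,1]$, and those are dense in $L^2$.

*Proof of Lemma 6.1.* Let $A_r=\{\epsilon+rZ>Q_r(\tau)\}$. Integrating first over $\epsilon$, or first over $Z$, gives

$$\mathbb E[\ell(\epsilon)\mathbb 1_{A_r}]=f_r(Q_r(\tau)),\qquad\mathbb E[Z\mathbb 1_{A_r}]=rf_r(Q_r(\tau)).$$

Up to an additive constant, $U_r=\int(\mathbb 1_{A_r}-\mathbb 1\{\tau<1/2\})\,da(\tau)$. The integrand has one sign as $\tau$ varies, so Fubini's theorem applies and gives both identities.

Positivity follows from $f_r>0$, and continuity from (B.1). As $r\to\infty$, $F_r(\epsilon+rZ)\to\Phi(Z)$, so (B.1) gives $\mathbb E[ZU_r]\to\rho_a$. For $r<r'$, the definitions of the two events give

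$$(\mathbb 1_{A_{r'}}-\mathbb 1_{A_r})\big((r'-r)Z-Q_{r'}(\tau)+Q_r(\tau)\big)\ge0.$$

The inequality is strict on their symmetric difference. That set has positive probability, since the events are nonparallel half-planes. The events have equal probability, so $\mathbb E[Z\mathbb 1_{A_{r'}}]>\mathbb E[Z\mathbb 1_{A_r}]$. Integration against $da$ proves strict monotonicity. □

*Proof of Lemma 6.2.* This is a version of Hájek's (1961) approximation of rank scores. The empirical distribution function of $\boldsymbol z$ tends uniformly to $F$, so $\max_i|R_i/n-F(z_i)|\to0$. Let $I$ be a uniform index and let $\omega$ be uniform on $(0,1)$, independent of each other and of the data. The variables $(R_I-\omega)/n$ and $F(W_I)$ are uniform, and their difference tends to zero. Apply (B.1) and the $L^2$ convergence of the step functions to $a$. The last assertion follows from $\widehat c_k\to F^{-1}(\tau_k)$. □

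*Proof of Lemma 6.3.* Finite Fisher information gives local asymptotic normality (van der Vaart, 1998, Theorem 7.2). Under $h=0$, the log likelihood ratio is

$$h\,\boldsymbol x_1^T\boldsymbol\ell/\sqrt n-h^2\,\mathbb E\ell(\epsilon)^2/2+o_P(1),$$

which implies contiguity. Condition on $\boldsymbol\epsilon$ and the other columns. The pair $n^{-1/2}(\boldsymbol x_1^T\boldsymbol u,\boldsymbol x_1^T\boldsymbol\ell)$ is asymptotically centered normal, with variances $1$ and $\mathbb E\ell(\epsilon)^2$ and covariance $\vartheta$. In the Rademacher case this follows from Lindeberg's theorem. Since $\|\boldsymbol x_1\|_n\to1$, Le Cam's third lemma gives the claim. □
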